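# A SHARP SPECTRAL TRUNCATION THRESHOLD FOR THE MBO SCHEME IN TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffuse interface algorithms on graphs are usually run on the first $m$ Laplacian eigenvectors, where the maximum principle fails. This work determines how many modes the threshold (MBO) scheme needs in flat two-dimensional geometry. Let $h$ be the timestep, $\Lambda^2$ the eigenvalue cutoff, and $\tau=h\Lambda^2$. On the plane and on flat tori, for small $h$ and large $\tau$, the truncated scheme follows any smooth curve shortening flow with error $O(\tau e^{-\tau}+h^{1/4})$ in $C^{1,1/2}$. On a torus it therefore suffices that $mh\to\infty$, however slowly. In the plane, the condition $\tau\to\infty$ is also shown to be necessary. For bounded $\tau$, Gibbs oscillations lock the width of thin annuli, so that no change of clock restores convergence. A smooth taper of the cutoff removes this obstruction. The error bound carries over to sufficiently large pixel graphs and random geometric graphs on the torus. In dimension four and higher, $\tau$ must grow logarithmically to keep holes from opening in balls.

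**Key words.** spectral truncation, MBO scheme, curve shortening flow, Gibbs phenomenon, graph Laplacian

**AMS subject classifications.** 65M12, 53E10, 42B08, 68T10

## 1. Introduction.

The graph Allen-Cahn scheme [3] and the graph MBO scheme [16, 17] partition data by alternating diffusion with a pointwise step that separates the phases. The MBO scheme is the limiting member of a family of time discretizations of the double-obstacle Allen-Cahn flow [5]. Both schemes are made affordable by *spectral truncation*: the diffusion is computed only on the first $m$ eigenvectors of the graph Laplacian.

Luo and Bertozzi [15] showed that truncation destroys the maximum principle, and with it the graph-independent stability of the Allen-Cahn scheme. They asked why so few eigenvectors are nevertheless needed, and how this could be quantified. We study this question for the MBO scheme in two dimensions. Our criterion is that the scheme should retain its geometric meaning, namely motion of the interface by curvature.

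Let $\Omega$ be the plane or a flat two-dimensional torus. Write $P_\lambda$ for the projection onto frequencies $|\xi|\le\lambda$. The truncated MBO scheme with timestep $h$ and cutoff $\Lambda$ is

$$E^{k+1}=\{S1_{E^k}>\tfrac12\},\qquad S=e^{h\Delta}P_\Lambda . \tag{1.1}$$

On a torus it uses $m\sim|\Omega|\Lambda^2/4\pi$ eigenfunctions. Hence

$$\tau=h\Lambda^2\sim 4\pi mh/|\Omega|$$

measures the number of modes per diffusion cell. By a *smooth flow* we mean bounded open sets $E(t)\subset\Omega$, $0\le t\le T$, whose boundaries $\Sigma(t)$ are finite disjoint unions of smooth embedded closed curves moving smoothly with outward velocity $-\kappa$. Here $\kappa$ is the curvature. For a single planar curve, $T$ can be any time before extinction [12].

Without truncation, convergence follows from the comparison principle [2, 9]. Swartz and Yip [19] gave a proof for smooth flows that uses curvature bounds instead, and Fuchs and Laux [10] proved one-step consistency for classes of sign-changing kernels. The closest result with truncation is due to Laux and Lelmi [14]. They prove convergence to the viscosity solution on weighted manifolds of any dimension by making the truncation error so small that the maximum principle holds up to $O(h^{3/2})$. In two dimensions their hypotheses require $m\ge h^{-1-c}$ for some $c>0$. For a related thresholding scheme, [20] finds that positivity of the truncated kernel costs a logarithmic factor, and observes stability numerically without it.

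Our first result needs no approximate maximum principle.

**Theorem 1.1 (Main Convergence Result).** *For every smooth flow in $\Omega$ there are constants $C,h_0,\tau_0$ with the following property. If $h\le h_0$, $\tau\ge\tau_0$ and $E^0=E(0)$, then for $kh\le T$ the boundary of $E^k$ is the normal graph over $\Sigma(kh)$ of a function $f^k$ with*

$$\|f^k\|_{C^{1,1/2}}\le C\,(\tau e^{-\tau}+h^{1/4}).$$

The second result shows that both the threshold and the exponential rate are sharp.

**Theorem 1.2 (Failure at Bounded Resolution).** *Let $\Omega=\mathbb R^2$.*

*(a) For every $\tau_1$ there is $\eta_0>0$ with the following property for all large $\Lambda$ and all $0\le\tau\le\tau_1$. Starting from $E^0=\{1<|x|<1+\eta_0\}$, the iterates are annuli of width within $3\pi/\Lambda$ of $\eta_0$, as long as their inner radius stays in $[\frac12,2]$.*

*(b) Fix $\tau>0$ and put $b=e^{-\tau}/(\tau\int_0^1e^{-\tau r^2}dr)$. Starting from the unit disc, the iterates are discs whose radii satisfy, as $h\to0$,*

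$$R_k^2=1-2\sqrt{1+b}\;kh+o(1),$$

*uniformly for $kh$ in compact subsets of $[0,1/(2\sqrt{1+b}))$.*

**Corollary 1.3 (Sharp Threshold).** *Let $h\to0$ and $\Lambda\to\infty$. The boundaries generated by (1.1) converge in Hausdorff distance, uniformly in time, to every smooth planar flow if and only if $h\Lambda^2\to\infty$.*

Indeed, the exact flow preserves the difference of the squared radii of an annulus, so it widens the annulus as it shrinks it. Part (a) therefore excludes convergence under any reparametrization of time. In part (b), $\sqrt{1+b}-1\sim e^{-\tau}/\sqrt{\pi\tau}$ for large $\tau$. Thus the term $\tau e^{-\tau}$ in Theorem 1.1 is optimal up to a power of $\tau$.

The difficulty is that the planar kernel of $S$ decays like $|x|^{-3/2}$ and is not integrable. Every part of the interface sends oscillations to every other part, and these can focus. The resulting pointwise bound on the velocity error is of order $\tau e^{-\tau}h^{-1/4}$, which diverges when $\tau$ grows slowly. In Section 2 we show that the oscillations cancel *along* the interface, even when it is only $C^{1,1/2}$. In Section 3 the smoothing of the scheme turns this cancellation into exactly that regularity, which closes the argument. Section 4 contains the counterexamples, and Section 5 treats graphs.

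## 2. Gibbs Oscillations: Estimates on the Interface.

Call an open set $E\subset\Omega$ *$A$-regular* if the following conditions hold.

- Its area and perimeter are at most $A$.
- Its boundary $\Sigma$ is a finite disjoint union of embedded closed $C^1$ curves, with $E$ on one side.
- The tangent angle $\theta$ has Hölder seminorm $[\theta]_{1/2}\le A$ in arclength $s$.
- Points of $\Sigma$ at distance $\rho\le1/A$ are joined by an arc of length at most $A\rho$.

We orient $\Sigma$ with $E$ on its right and write $\nu$ for the outward normal. Let $\mathrm{Si}(t)=\int_0^t\frac{\sin v}{v}dv$. This section proves the following estimates.

**Proposition 2.1 (Gibbs Estimates).** *Let $E$ be $A$-regular and $\lambda\ge1$. The constants below depend only on $A$, $\Omega$ and the multi-index $\beta$.*

*(i) $\|P_\lambda1_E\|_\infty\lesssim1$.*

*(ii) Let $H$ be the tangent half-plane at $x\in\Sigma$, so that $P_\lambda1_H(y)=\frac12-\frac1\pi\mathrm{Si}(\lambda(y-x)\cdot\nu(x))$. Then*
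$$|\partial^\beta(P_\lambda1_E-P_\lambda1_H)(x)|\lesssim\lambda^{|\beta|-1/2}.$$

*(iii) For every arc $I\subset\Sigma$,*
$$\Big|\int_I(P_\lambda1_E-\tfrac12)\,ds\Big|\lesssim\lambda^{-1}|I|^{1/2}.$$

Pointwise convergence and the Gibbs profile for piecewise smooth functions are classical [4, 8], and our splitting into near and distant interactions follows the method of Hörmander [13]. The essential point here is (iii), which gains $\lambda^{-1/2}$ over (ii) without a logarithmic loss.

### 2.1. Chords and Oscillatory Integrals.

Fix $r_0>0$ so small that, in each ball of radius $4r_0$ centered on $\Sigma$, the curve is a single graph of slope at most $1/10$ over its tangent. For $\rho\le r_0$, let $s'=s'(s,\rho)$ be the point ahead of $s$ at Euclidean distance $\rho$. Let $\Theta(s,\rho)$ be the direction of the chord from $s$ to $s'$, and set

$$\alpha=\theta(s)-\Theta,\qquad\alpha'=\theta(s')-\Theta .$$

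Then $|\alpha|+|\alpha'|\lesssim\rho^{1/2}$. Differentiating the chord gives

$$\partial_\rho s'=\frac1{\cos\alpha'},\quad\partial_\rho\Theta=\frac{\tan\alpha'}\rho,\quad\partial_ss'=\frac{\cos\alpha}{\cos\alpha'},\quad\rho\,\partial_s\Theta=\cos\alpha\tan\alpha'-\sin\alpha. \tag{2.1}$$

In particular, $\Theta,\alpha,\alpha'$ have bounded $C^{1/2}$ seminorms in $\rho$. Define the direction of the backward chord by $\Theta_-(s',\rho)=\Theta(s,\rho)$. At fixed $s'$, it satisfies $\partial_\rho\Theta_-=\rho^{-1}\tan\alpha$. The circle of radius $\rho$ about the point $s$ meets $E$ in the interval of angles $(\Theta_-(s,\rho)-\pi,\ \Theta(s,\rho))$.

For a function $G(\rho)$, define the following norms on $[\ell/2,2\ell]$:

$$|G|_\ell=\ell^{-1/2}\sup|G|+[G]_{1/2},\qquad\|G\|_\ell=\ell^{-3/2}\sup|G|+|G'|_\ell .$$

By (2.1),

$$\|\Theta-\theta(s)\|_\ell+\|\Theta_--\theta(s)\|_\ell\lesssim\ell^{-1}. \tag{2.2}$$

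A bounded function $J$ on $[0,\infty)$ is of *Bessel type* if $J(t)=\mathrm{Re}(e^{it}v(t))$ for $t\ge\frac12$, with $|v^{(n)}(t)|\le C_nt^{-1/2-n}$. The Bessel functions $J_0$ and $J_1$ are examples. The next lemma is proved in the Appendix.

**Lemma 2.2 (Oscillatory Integrals).** *For $J$ of Bessel type and $G$ compactly supported,*

$$\Big|\int_0^\infty\lambda J(\lambda\rho)G\,d\rho\Big|\lesssim\sup_{\rho\le2/\lambda}|G|+\sum_{\ell=2^i/\lambda,\ i\ge0}\ell^{1/2}\min\big(|G|_\ell,\lambda^{-1}\|G\|_\ell\big). \tag{2.3}$$

*In particular, the integral is $O(1)$ if $G$ is supported in $[0,2r]$, $|G|\lesssim1$ and $[G]_{1/2}\lesssim r^{-1/2}$.*

### 2.2. Distant Interactions.

Let $\Pi_j$ project onto the frequencies $j\le|\xi|<j+1$. By Cauchy-Schwarz in frequency,

$$\|\Pi_jv\|_\infty\lesssim(1+j)^{1/2}\|\Pi_jv\|_2 .$$

**Lemma 2.3 (Shell Bound).** *Let $\varphi$ be supported on an arc of length $r\le r_0/16$, with $|\varphi|\lesssim1$ and $[\varphi]_{1/2}\lesssim r^{-1/2}$. Then*

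$$\|\Pi_j(\varphi\,ds)\|_2\lesssim r^{1/2},\qquad\|\Pi_j1_E\|_2\lesssim(1+j)^{-1}.$$

*Proof.* The case $j=0$ is immediate. Choose a smooth radial $\zeta_*$ supported in $|x|<r_0$, with $\hat\zeta_*\ge0$ everywhere and $\hat\zeta_*>0$ on $|\xi|\le2$. The Fourier transform of $jJ_0(j|x|)\zeta_*(x)$ is a positive multiple of the convolution of $\hat\zeta_*$ with arclength on the circle $|\xi|=j$. It is nonnegative, and bounded below on the $j$-th shell uniformly in $j$. Hence

$$\|\Pi_j(\varphi\,ds)\|_2^2\lesssim r\sup_{x\in\operatorname{supp}\varphi}\Big|\int_\Sigma jJ_0(j|x-y|)\zeta_*(x-y)\varphi(y)\,ds(y)\Big|.$$

Parametrize each side of $x$ by $\rho=|x-y|$. By (2.1), the amplitude satisfies the last condition of Lemma 2.2, so the supremum is bounded. The second estimate follows from $\nabla1_E=-\nu\,ds$ and a partition of unity. □

The planar kernel of $P_\lambda$ is $K_\lambda(\rho)=\lambda J_1(\lambda\rho)/(2\pi\rho)$. Let $\zeta(\rho)$ be smooth, equal to $1$ for $\rho\le r_0/2$ and to $0$ for $\rho\ge r_0$. Let $Q_\lambda$ be convolution with $\zeta K_\lambda$. Its multiplier $q_\lambda$ is $(2\pi)^{-2}1_{\{|\xi|\le\lambda\}}*\hat\zeta$, so for every $n$,

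$$|q_\lambda(\xi)-1_{\{|\xi|\le\lambda\}}|\le C_n(1+\big||\xi|-\lambda\big|)^{-n}. \tag{2.4}$$

Summing over shells and using Lemma 2.3, we obtain

$$\|\partial^\beta(P_\lambda-Q_\lambda)1_E\|_\infty\lesssim\lambda^{|\beta|-1/2},\qquad\Big|\int_\Sigma\varphi\,(P_\lambda-Q_\lambda)1_E\,ds\Big|\lesssim\lambda^{-1}r^{1/2}. \tag{2.5}$$

It remains to estimate the local operator $Q_\lambda$.

### 2.3. Proof of Proposition 2.1.

*(i)* For $x\notin\Sigma$, the divergence theorem gives

$$Q_\lambda1_E(x)=q_\lambda(0)1_E(x)-\int_\Sigma\Gamma(|y-x|)\frac{(y-x)\cdot\nu(y)}{|y-x|^2}\,ds(y), \tag{2.6}$$

where $\Gamma(\rho)=\frac1{2\pi}\int_\rho^\infty\lambda J_1(\lambda t)\zeta(t)\,dt$. This function is bounded because $J_1=-J_0'$. Let $x_0\in\Sigma$ be a nearest point to $x$, at distance $d$. Then

$$|(y-x)\cdot\nu(y)|\lesssim d+|y-x_0|^{3/2},\qquad|y-x|\gtrsim d+|y-x_0|.$$

So the fraction in (2.6) has bounded absolute integral. Together with (2.5), this proves (i).

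*(ii)* By (2.4) and a one-dimensional Fourier inversion, $\partial^\beta(Q_\lambda-P_\lambda)1_H(x)=O(\lambda^{|\beta|-1})$.

In polar coordinates $(\rho,\vartheta)$, the function $\rho\,\partial^\beta(\zeta K_\lambda)$ is a finite sum of terms

$$\lambda^{n+1}J(\lambda\rho)\,\tilde\zeta(\rho)\,\mathcal T(\vartheta),\qquad n\le|\beta|.$$

Here $J$ is of Bessel type, $\tilde\zeta$ is smooth and vanishes beyond $r_0$, and $\mathcal T$ is a trigonometric polynomial. Integrating such a term against $1_E-1_H$ gives $\lambda^n$ times an integral (2.3), with

$$G(\rho)=\tilde\zeta(\rho)\Big(\int_\theta^\Theta\mathcal T-\int_{\theta-\pi}^{\Theta_--\pi}\mathcal T\Big).$$

We have $|G|\lesssim\rho^{1/2}$, and $\|G\|_\ell\lesssim\ell^{-1}$ by (2.2). The right side of (2.3) is therefore $O(\lambda^{-1/2})$. Now apply (2.5).

*(iii)* It suffices to prove

$$\Big|\int_\Sigma\varphi\,(P_\lambda1_E-\tfrac12)\,ds\Big|\lesssim\lambda^{-1}r^{1/2} \tag{2.7}$$

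for smooth $\varphi$ supported on an arc of length $r\le r_0/16$, with $|\varphi|\lesssim1$ and $|\varphi'|\lesssim1/r$. Indeed, a Whitney decomposition writes $1_I$ as a sum of such functions, with boundedly many of each dyadic length $r\lesssim|I|$.

If $r\le1/\lambda$, then (2.7) follows from (ii). Assume $r>1/\lambda$. By (2.4) and (2.5), we need only estimate

$$\int_\Sigma\varphi\,\big(Q_\lambda1_E-\tfrac12q_\lambda(0)\big)ds=\frac1{2\pi}\int_0^\infty\lambda J_1(\lambda\rho)\zeta(\rho)Y(\rho)\,d\rho,$$

where $Y(\rho)=\int\varphi\,(\Theta-\Theta_-)\,ds$. We have $Y(0)=0$, and (2.2) gives $\|\zeta Y\|_\ell\lesssim r/\ell$. On short scales we claim the stronger bounds

$$|Y'|\lesssim r^{1/2},\qquad[Y']_{1/2}\lesssim1\qquad\text{on }(0,8r]. \tag{2.8}$$

To prove them, differentiate $Y$ and change variables from $s'$ to $s$ in the backward term. By (2.1),

$$\rho Y'=\int\frac{\varphi(s)\sin\alpha'-\varphi(s')\sin\alpha}{\cos\alpha'}\,ds .$$

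Subtract $\rho\int\varphi\,\partial_s\Theta\,ds$ using the last identity in (2.1), and add it back after integrating by parts. With $\theta_0$ the tangent angle at a point of $\operatorname{supp}\varphi$, this yields

$$\begin{aligned}Y'={}&-\int\varphi'(s)(\Theta-\theta_0)\,ds+\frac1\rho\int\big(\varphi(s)-\varphi(s')\big)\sin\alpha\,ds\\&+\frac1\rho\int\Big[\varphi(s)\tan\alpha'\,(1-\cos\alpha)+\varphi(s')\sin\alpha\Big(1-\frac1{\cos\alpha'}\Big)\Big]ds.\end{aligned} \tag{2.9}$$

For $\rho\le8r$, all three integrands are supported on an arc of length $O(r)$. We estimate them in turn.

- The first term is $O(r^{1/2})$ and has bounded $C^{1/2}$ seminorm, since $\int|\varphi'|\lesssim1$.
- In the second, use $|\varphi(s)-\varphi(s')|\lesssim\rho/r$, $|\partial_\rho\varphi(s')|\lesssim1/r$ and $|\partial_\rho\alpha|\lesssim\rho^{-1/2}$. The term is $O(\rho^{1/2})$ and its derivative is $O(\rho^{-1/2})$.
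- In the third, the bracket vanishes to third order in $(\alpha,\alpha')$. On $[\ell/2,2\ell]$ it has size $O(\ell^{3/2})$ and $C^{1/2}$ seminorm $O(\ell)$. Hence the term has $|\cdot|_\ell$ norm $O(r)$.

A uniform $C^{1/2}$ bound on dyadic intervals gives a global one, by summing a geometric series. This proves (2.8).

Let $\zeta_r(\rho)=\zeta(r_0\rho/2r)$, and write $\zeta Y=Y'(0)\rho\,\zeta_r+G$. The remainder satisfies $\|G\|_\ell\lesssim\min(1,r/\ell)$, and $|G|\lesssim\lambda^{-3/2}$ for $\rho\le2/\lambda$. By (2.3), it contributes

$$O\Big(\lambda^{-3/2}+\lambda^{-1}\sum_\ell\ell^{1/2}\min(1,r/\ell)\Big)=O(\lambda^{-1}r^{1/2}).$$

Finally,

$$\int\lambda J_1(\lambda\rho)\rho\,\zeta_r\,d\rho=\int J_0(\lambda\rho)(\rho\,\zeta_r)'\,d\rho=O(\lambda^{-1})$$

by Lemma 2.2, while $|Y'(0)|\lesssim r^{1/2}$. This proves (2.7). □

## 3. Convergence of the Truncated Scheme.

We prove a more general form of Theorem 1.1, which allows other filters and small errors in each step. Let $g$ be nonincreasing, with $g(0)=1$ and $g(|\xi|)$ a Schwartz function on $\mathbb R^2$. For a length $\delta$ with $\delta\Lambda\ge1$, set

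$$S=g(\delta|D|)P_\Lambda,\qquad a=\int_{\delta\Lambda}^\infty r^2|g'(r)|\,dr,\qquad h=c_g\delta^2,\qquad c_g=\frac{\int_0^\infty|g'(r)|r^{-1}dr}{2\int_0^\infty g(r)\,dr}.$$

Here $g(\delta|D|)$ is the operator with multiplier $g(\delta|\xi|)$. We say that a function *represents* $E$ if it equals $1_E$ at all points farther than $\delta^{7/2}$ from $\partial E$.

Measurable functions $\chi^k:\Omega\to\{0,1\}$ form an *approximate orbit* if $\chi^0$ represents $E^0=E(0)$ and

$$\chi^{k+1}=1_{E^{k+1}}\ \text{ wherever }|S\chi^k-\tfrac12|>\delta^3,\qquad\text{where }E^{k+1}:=\{S\chi^k>\tfrac12\}.$$

**Theorem 3.1 (Convergence for General Filters).** *Fix $g$ and a smooth flow. If $a$ and $\delta$ are small enough, then every approximate orbit has the following properties for $kh\le T$. The function $\chi^k$ represents $E^k$, and $\partial E^k$ is the normal graph over $\Sigma(kh)$ of a function $f^k$ with*

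$$\|f^k\|_{C^{1,1/2}}\le C(a+\delta^{1/2}).$$

For $g(r)=e^{-r^2}$ we have $c_g=1$ and $a=(1+\tau)e^{-\tau}$. This gives Theorem 1.1. Another choice of $g$ gives the following.

**Corollary 3.2 (Smooth Taper).** *If $g$ is supported in $[0,1]$, then thresholding with $S=g(|D|/\Lambda)$ follows any smooth flow with timestep $h=c_g\Lambda^{-2}$ and error $O(\Lambda^{-1/2})$ in $C^{1,1/2}$.*

So on a torus, $m=O(1/h)$ eigenfunctions suffice once the jump in the multiplier is removed.

### 3.1. One Step of the Scheme.

Parametrize each component of $\Sigma(t)$ as $\bar\gamma(y,t)$, $y\in\mathbb R/\mathbb Z$, with constant speed $L=L(t)$. Write $\bar\theta,\bar\nu,\kappa$ for its tangent angle, normal and curvature, so that $\bar\theta_y=-L\kappa$. We use the tubular coordinates $X_t(y,z)=\bar\gamma+z\bar\nu$. All norms are maximized over the components.

Let $\mathcal K$ be the planar kernel of $g(|D|)$, and define

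$$p_0=\frac1\pi\int_0^\infty g,\qquad Z(y)=\frac{\mathcal K(y,0)}{p_0},\qquad\sigma(\xi)=\hat Z(\xi)=\frac1{2\pi p_0}\int_{\mathbb R}g\big(\sqrt{\xi^2+v^2}\big)dv .$$

The function $\sigma$ is smooth and even, with $\sigma(0)=1$ and $\sigma''(0)=-2c_g<0$. Since $g$ is monotone, $0\le\sigma(\xi)<1$ for $\xi\ne0$.

We write $Z_\varepsilon=\varepsilon^{-1}Z(\cdot/\varepsilon)$, and likewise for other kernels on the line. The weak norm suggested by Proposition 2.1(iii) is

$$\|F\|_*=\sup_{|I|\le1}|I|^{-1/2}\Big|\int_IF\,dy\Big|.$$

Integration by parts gives $\|vF\|_*\lesssim\|v\|_{C^{0,1}}\|F\|_*$.

**Lemma 3.3 (One Step).** *Let $E$ be obtained from $E(t)$ by replacing its boundary with the graph $z=f(y)$, and let $\chi:\Omega\to\{0,1\}$ represent $E$. Put*

$$M=\|f\|_{C^{1,1/2}},\qquad\mu=M+a+\delta^{1/2}.$$

*If $\mu$ is small enough and $t+h\le T$, then $\{S\chi>\frac12\}$ is obtained in the same way from $E(t+h)$ and a function $f^+$ satisfying*

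$$f^+=Z_{\delta/L}*f+h(F+R), \tag{3.1}$$

$$\|F\|_*\lesssim a+M^{5/4},\qquad\|R\|_\infty\lesssim\mu,\qquad\|f^+_{yy}\|_\infty\lesssim\mu\delta^{-1/2}. \tag{3.2}$$

*Moreover, $|S\chi-\frac12|\le\delta^3$ only within distance $O(\delta^4)$ of the new boundary.*

*Proof.* The set $E$ is $A$-regular with a fixed $A$. Its tangent angle is $\theta=\bar\theta+\psi$, where

$$\tan\psi=\frac{f_y}{L(1+\kappa f)},\qquad\frac{ds}{dy}=\frac{L(1+\kappa f)}{\cos\psi},\qquad\nu\cdot\bar\nu=\cos\psi. \tag{3.3}$$

*(Step 1: the smoothed function.)* Write $u=S\chi=u_0+w+e$, where

$$u_0=g(\delta|D|)1_E,\qquad w=-\int_{\delta\Lambda}^\infty(P_{r/\delta}-P_\Lambda)1_E\,|g'(r)|\,dr,\qquad e=S(\chi-1_E).$$

Since $\|\chi-1_E\|_1\lesssim\delta^{7/2}$, summing the multiplier gives $\|D^je\|_\infty\lesssim\delta^{3/2-j}$. Proposition 2.1(i) and Bernstein's inequality give $\|w\|_\infty\lesssim a$ and $\|D^ju\|_\infty\lesssim\delta^{-j}$ for $j\le3$.

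In coordinates tangent to $\Sigma=\partial E$ at a point $x$, the curve is locally a graph $\mathcal G$ with $|\mathcal G(v)|\lesssim M|v|^{3/2}+v^2$. As $\mathcal K$ is Schwartz, replacing $E$ by the tangent half-plane changes $D^ju_0(x)$ by $O(\mu\delta^{1/2-j})$. For $w$ we apply Proposition 2.1(ii). Put $p=\frac1\pi\int_0^{\delta\Lambda}g=p_0+O(a)$. On $\Sigma$ we obtain

$$|u-\tfrac12|\lesssim\mu\delta^{1/2},\qquad|\nabla u+p\nu/\delta|\lesssim\mu\delta^{-1/2},\qquad|D^2u|\lesssim\mu\delta^{-3/2}. \tag{3.4}$$

*(Step 2: the new boundary.)* Let $d$ be the signed distance to $\Sigma$, positive outside $E$. Uniformly as $\delta\to0$,

$$u_0=\tfrac12-\Phi(d/\delta)+o(1),\qquad\Phi(z)=\frac1\pi\int_0^\infty\mathrm{Si}(rz)|g'(r)|\,dr .$$

This follows by comparison with the tangent half-plane where $|d|/\delta$ is bounded, and from the decay of $\mathcal K$ elsewhere. The function $\Phi$ is odd, and $\Phi(z)\gtrsim\min(z,1)$ for $z>0$, because the same holds for $\mathrm{Si}$.

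By (3.4) and $|D^2u|\lesssim\delta^{-2}$, there is a fixed $c_0>0$ such that

$$\partial_zu\le-p/(2\delta)\qquad\text{in the strip }|z-f(y)|\le c_0\delta .$$

Outside this strip $|d|\gtrsim c_0\delta$. So for small $a$ and $\delta$, the function $u-\frac12$ is bounded away from zero there, and is positive exactly in $E$. Thus $\{u=\frac12\}$ is a single smooth graph $z=\tilde f(y)$ over each component, and the last assertion of the lemma holds.

Also $|\tilde f-f|\lesssim\mu\delta^{3/2}$. Taylor expansion with (3.4) gives

$$\tilde f-f=\frac{\delta\,(u-\frac12)|_\Sigma}{p\cos\psi}+O(\delta^2\mu^2). \tag{3.5}$$

The bounds on $\nabla u$ and $D^2u$ in (3.4) persist on the new curve, by the global derivative bounds. Hence its normal differs from $\nu$ by $O(\mu\delta^{1/2})$, and its curvature is $O(\mu\delta^{-1/2})$.

The change of coordinates $X_{t+h}^{-1}\circ X_t$ is $O(h)$-close to the identity in $C^1$, and has the form

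$$(y,z)\mapsto\big(y+O(h),\ z+h\kappa+O(h|z|+h^2)\big).$$

The new curve is therefore a graph $f^+$ at time $t+h$, with slope $O(\mu)$ and $|f^+_{yy}|\lesssim\mu\delta^{-1/2}$. It satisfies

$$f^+=\tilde f+h\kappa+O(h\mu). \tag{3.6}$$

*(Step 3: the truncation error.)* The contribution of $e$ to (3.5) is $O(\delta^{5/2})=O(h\mu)$. For $w$, (3.3) gives

$$\frac{w\,dy}{\cos\psi}=\frac{w\,ds}{L(1+\kappa f)}.$$

The denominator on the right is Lipschitz. By Proposition 2.1(iii), the contribution of $w$ has $\|\cdot\|_*$ norm $O(a\delta^2)$. We include it in $hF$.

*(Step 4: the principal term.)* In tangent coordinates at the point $s$,

$$\mathcal G(v)=\int_0^v\big(\theta(s+v')-\theta(s)\big)dv'+O(|v|^{5/2}).$$

The kernel $\mathcal K$ is even in the normal variable. Integrating it between the tangent and the graph therefore gives

$$u_0-\tfrac12=\frac{p_0}\delta\int Z_\delta(v)\,\mathcal G(v)\,dv+O(\delta^{3/2}),$$

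where the integral is taken over the local graph.

Let $B(v)=\int_{|v|}^\infty(v'-|v|)Z(v')\,dv'$. This function is even and Lipschitz, and $B,B'$ decay rapidly. Also $B''$ is $Z$ minus the unit point mass, and $\int B=c_g$. Write $\star$ for convolution in the arclength of $\Sigma$. The last two displays give

$$\frac\delta{p_0}(u_0-\tfrac12)=\delta^2\partial_s(B_\delta\star\theta)+O(\delta^{5/2}).$$

By (3.3), the contribution of $u_0$ to (3.5) is then

$$\frac{p_0}p\,\frac{\delta^2}{L(1+\kappa f)}\,\partial_y(B_\delta\star\theta)+O(\delta^{5/2}). \tag{3.7}$$

We substitute $\theta=\bar\theta+\psi$. The derivative $\partial_s\bar\theta=-\kappa+O(M)$ is bounded in $C^{1/2}$. So $\bar\theta$ contributes $-h\kappa+O(h\mu)$, which cancels the term $h\kappa$ in (3.6).

For $\psi$ we claim

$$B_\delta\star\psi=L^{-1}B_{\delta/L}*f_y+\mathcal D,\qquad[\mathcal D]_{1/2}\lesssim M^{5/4}. \tag{3.8}$$

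First, $[\psi-f_y/L]_{1/2}\lesssim M^2$, and convolution preserves this bound up to a constant. It remains to compare the two convolutions of $f_y/L$.

Moving a distance $\delta v$ along $\Sigma$ changes $y$ by $\delta v/L+O(M\delta|v|)$. Since $[f_y]_{1/2}\le M$, the two convolutions differ by $O(M^{3/2}\delta^{1/2})$. Each has derivative $O(M\delta^{-1/2})$, because $\int B'=0$. The $C^{1/2}$ seminorm of their difference is bounded by a constant times the geometric mean of these two bounds. This proves (3.8).

Finally,

$$(\delta/L)^2\,\partial_y(B_{\delta/L}*f_y)=Z_{\delta/L}*f-f,$$

and this function has $\|\cdot\|_*$ norm $O(\delta^2M)$. The factor $p_0/(p(1+\kappa f))$ in (3.7) is $1+O(a+M)$ in Lipschitz norm. Hence $\psi$ contributes $Z_{\delta/L}*f-f$, up to an error of $\|\cdot\|_*$ norm $O(h(a+M^{5/4}))$. Combining this with (3.5), (3.6) and Step 3 proves (3.1) and (3.2). □

### 3.2. Proof of Theorem 3.1.

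Let $M_k=\|f^k\|_{C^{1,1/2}}$ and $\mu_k=M_k+a+\delta^{1/2}$, so that $M_0=0$. We argue by induction. Assume that for $k<n$ the function $\chi^k$ represents $E^k$ and $M_k\le\varepsilon_0$, where $\varepsilon_0$ is chosen below. Then Lemma 3.3 applies at each of these steps, and $\chi^n$ represents $E^n$.

Let $\Delta_j$, $j\ge0$, be smooth dyadic frequency projections on $\mathbb R/\mathbb Z$. We use the standard facts

$$\|f\|_{C^{1,1/2}}\asymp\sup_j2^{3j/2}\|\Delta_jf\|_\infty,\qquad\|\Delta_jF\|_\infty\lesssim2^{j/2}\|F\|_* .$$

Fix a large constant $K$. For $2^j>K/\delta$, the last bound in (3.2) gives

$$2^{3j/2}\|\Delta_jf^n\|_\infty\le CK^{-1/2}\mu_{n-1},$$

with $C$ independent of $K$.

For $2^j\le K/\delta$ we iterate (3.1). On bounded intervals, $\sigma(\xi)\le e^{-c\xi^2}$ and $|\sigma'(\xi)|\lesssim|\xi|$. Take a product of $l-1$ multipliers $\sigma(\delta\xi/L(ih))$, localize it to $|\xi|\asymp2^j$, and rescale by $2^j$. Its $H^1$ norm is at most

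$$C_Ke^{-c_Klh4^j}.$$

The same bound then holds for the $L^1$ norm of its kernel, and hence for its norm on $L^\infty$. For $j=0$ this bound holds because $lh\le T$. Therefore

$$\|\Delta_jf^n\|_\infty\le C_K\sum_{k<n}h\,e^{-c_K(n-k)h4^j}\big(2^{j/2}\|F^k\|_*+\|R^k\|_\infty\big).$$

Combining the two frequency ranges, we get

$$M_n\le CK^{-1/2}\mu_{n-1}+C_K\Big(a+\max_{k<n}M_k^{5/4}\Big)+C_K\sum_{k<n}\frac{h\,\mu_k}{((n-k)h)^{3/4}}.$$

Choose $K$, then $\varepsilon_0$, then $\gamma$, so that each of

$$CK^{-1/2},\qquad C_K\varepsilon_0^{1/4},\qquad C_K\int_0^\infty t^{-3/4}e^{-\gamma t}dt$$

is at most $\frac14$. It follows that

$$e^{-\gamma nh}M_n\le\tfrac34\max_{k<n}e^{-\gamma kh}M_k+C'(a+\delta^{1/2}).$$

Thus $M_n\le4C'e^{\gamma T}(a+\delta^{1/2})$. This is below $\varepsilon_0$ for small $a$ and $\delta$, which completes the induction. □

## 4. Counterexamples at Bounded Resolution.

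We return to the scheme (1.1) in the plane, with $0\le\tau\le\tau_1$ and $\Lambda\to\infty$. Then

$$S=\int P_{r\Lambda}\,d\omega(r),$$

where the probability measure $\omega$ has density $2\tau re^{-\tau r^2}$ on $(0,1)$ and an atom of mass $e^{-\tau}$ at $r=1$. The atom is responsible for both effects in Theorem 1.2. We will use

$$p_\tau:=\int r\,d\omega=\int_0^1e^{-\tau r^2}dr,\qquad\int r^{-1}d\omega=2\tau p_\tau+e^{-\tau}.$$

### 4.1. Radial Dynamics.

**Lemma 4.1 (Radial Step).** *Let $E$ be a disc or an annulus, with radii and width in a compact subset of $(0,\infty)$. For large $\Lambda$, the next iterate is a set of the same kind. Each boundary circle moves in the direction $\nu$ by*

$$(1+o(1))\,\frac{\pi}{p_\tau\Lambda}\big(S1_E-\tfrac12\big),$$

*where $S1_E$ is evaluated on that circle. The error is uniform in $E$ and in $\tau\le\tau_1$.*

*Proof.* In the plane, (2.6) also holds for $P_\lambda$, with $q_\lambda(0)$ replaced by $1$ and $\Gamma(\rho)=J_0(\lambda\rho)/2\pi$. Hence $|S1_E-1_E|\lesssim(\Lambda d)^{-1/2}$ at distance $d$ from $\Sigma$. So no label changes at distance greater than $K/\Lambda$, for some fixed $K$.

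For $x\in\Sigma$, the functions $y\mapsto S1_E(x+y/\Lambda)$ are uniformly bounded and have frequencies in the unit disc. By Proposition 2.1(ii), each of their Taylor coefficients at $0$ approaches that of

$$\frac12-\frac1\pi\int\mathrm{Si}(r\,y\cdot\nu)\,d\omega(r).$$

Bernstein's inequality dominates the Taylor series, so the difference tends to zero in $C^1$ on bounded sets. This profile crosses $\frac12$ only at $y\cdot\nu=0$, with slope $-p_\tau/\pi$. Radial symmetry and the mean value theorem finish the proof. □

For the disc $B_R$ and $|x|=\rho$, Fourier inversion gives

$$P_\lambda1_{B_R}(x)=\int_0^\lambda RJ_1(Rt)J_0(\rho t)\,dt .$$

When $\rho=R$, this equals

$$\frac{1-J_0(\lambda R)^2}2=\frac12-\frac{1+\sin2\lambda R}{2\pi\lambda R}+O(\lambda^{-3/2}). \tag{4.1}$$

When $\rho\ne R$, the integral over $(0,\infty)$ is $1_{\{\rho<R\}}$. Insert the Bessel asymptotics in the tail and integrate by parts. This gives

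$$P_\lambda1_{B_R}(x)=1_{\{\rho<R\}}-\frac{\sqrt{R/\rho}}{\pi\lambda}\Big[\frac{\cos\lambda(R-\rho)}{R-\rho}+\frac{\sin\lambda(R+\rho)}{R+\rho}\Big]+O(\lambda^{-3/2}). \tag{4.2}$$

Both expansions hold for all $\lambda>0$, uniformly when $R$, $\rho$ and, in (4.2), $|R-\rho|$ lie in a compact subset of $(0,\infty)$. We integrate them against $\omega$ with $\lambda=r\Lambda$. The remainders give $O(\Lambda^{-3/2})$. By the Riemann-Lebesgue lemma, only the atom contributes to the oscillating terms at order $1/\Lambda$.

### 4.2. Proof of Theorem 1.2.

*(a)* Let the annulus have radii $R_1\in[\frac12,2]$ and $R_2=R_1+\eta$, where $\eta\in[\eta_0/2,2\eta_0]$ and $\eta_0\le\frac12$. Apply (4.1) and (4.2) to $1_{B_{R_2}}-1_{B_{R_1}}$ on both circles, and add the two displacements from Lemma 4.1. The new width $\eta^+$ satisfies

$$\eta^+-\eta=-\frac1{p_\tau\Lambda^2}\Big[\frac{e^{-\tau}}\eta\Big(\sqrt{\tfrac{R_1}{R_2}}+\sqrt{\tfrac{R_2}{R_1}}\Big)\cos\Lambda\eta+O(1)+o(1)\Big].$$

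The $O(1)$ term is bounded in terms of $\tau_1$ alone. The $o(1)$ term tends to zero as $\Lambda\to\infty$ with $\eta_0$ fixed.

Choose $\eta_0$ so small that the first term dominates whenever $|\cos\Lambda\eta|\ge\frac12$. Then the width decreases where $\cos\Lambda\eta\ge\frac12$, and increases where $\cos\Lambda\eta\le-\frac12$. These bands have length $2\pi/(3\Lambda)$, whereas each step is $O(\Lambda^{-2})$.

A decreasing band begins within $2\pi/\Lambda$ above $\eta_0$, and an increasing band ends within $2\pi/\Lambda$ below it. The width can cross neither. Hence it stays within $3\pi/\Lambda$ of $\eta_0$.

*(b)* Lemma 4.1 and (4.1) give

$$R_{k+1}-R_k=-\frac h{R_k}\Big[1+\frac b2+\frac b2\sin2\Lambda R_k+o(1)\Big].$$

The steps are $O(\Lambda^{-2})$, much shorter than the period $\pi/\Lambda$. The time needed to cross a period is therefore determined by the harmonic mean of the bracket, as for gradient flows of wiggly energies [1]. This mean tends to

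$$\sqrt{(1+b/2)^2-(b/2)^2}=\sqrt{1+b}.$$

So crossing one period at radius $R$ takes time $(1+o(1))\pi R/(\Lambda\sqrt{1+b})$. Summing over periods proves (b). □

*Proof of Corollary 1.3.* Sufficiency follows from Theorem 1.1. If $h\Lambda^2\not\to\infty$, pass to a subsequence with $\tau\le\tau_1$ and take the annulus of part (a). When the exact flow reaches inner radius $\frac34$, its width is

$$\sqrt{9/16+2\eta_0+\eta_0^2}-\tfrac34>\eta_0 .$$

Convergence up to that time would contradict (a). □

### 4.3. Higher Dimensions.

The condition $\tau\to\infty$ is not sufficient in high dimensions. The reason is the focusing of Fourier partial sums found by Pinsky, Stanton and Trapa [18].

**Proposition 4.2 (Nucleation).** *Consider (1.1) in $\mathbb R^d$, $d\ge4$. Suppose $\Lambda\to\infty$ and $e^{-\tau}\Lambda^{(d-3)/2}\to\infty$. For large $\Lambda$, there is $R\in[1,1+2\pi/\Lambda]$ such that the first iterate of $B_R$ omits a neighborhood of the origin.*

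*Proof.* For a constant $c_d>0$,

$$S1_{B_R}(0)=c_dR^{d/2}\int_0^\Lambda e^{-ht^2}t^{d/2-1}J_{d/2}(Rt)\,dt .$$

For $t\ge1$, the integrand is the real part of $e^{iRt}$ times a symbol of order $(d-3)/2$, uniformly in $h\le1$. Integrate by parts $d$ times. The hypothesis gives $\tau=O(\log\Lambda)$, so the first boundary term at $\Lambda$ dominates the later ones. We obtain

$$S1_{B_R}(0)=c_d'\,e^{-\tau}(\Lambda R)^{(d-3)/2}\big(\sin(\Lambda R-\vartheta_d)+o(1)\big)+O(1),$$

with $c_d'>0$ and a constant phase $\vartheta_d$. Choose $R$ so that the sine equals $-1$. □

## 5. Results on Graphs.

Let $\Omega=\mathbb R^2/\mathbb Z^2$, and let $m$ be the number of $\xi\in2\pi\mathbb Z^2$ with $|\xi|\le\Lambda$. Consider a graph with nodes $x_1,\dots,x_N\in\Omega$. Let $(\lambda_l,\phi_l)$ be its Laplacian eigenpairs, orthonormal for the empirical measure. The truncated graph scheme starts from $\chi_i^0=1_{E(0)}(x_i)$, and sets $\chi_i^{k+1}=1$ exactly when

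$$\frac1N\sum_jS_N(i,j)\chi_j^k>\frac12,\qquad S_N(i,j)=\sum_{l\le m}e^{-h\lambda_l}\phi_l(i)\phi_l(j).$$

Otherwise $\chi_i^{k+1}=0$.

**Proposition 5.1 (Graph Scheme).** *Take a smooth flow, small $h$ and large $\tau$. Suppose $\Omega$ is partitioned into cells $C_i\subset B(x_i,h^{7/4})$ of area $1/N$, and that the kernel of $S$ satisfies*

$$|S_N(i,j)-S(x,y)|\le h^{3/2}\qquad\text{for }x\in C_i,\ y\in C_j. \tag{5.1}$$

*Then for $kh\le T$, we have $\chi_i^k=1_{E(kh)}(x_i)$ at every node farther than $C(\tau e^{-\tau}+h^{1/4})$ from $\Sigma(kh)$. The constant does not depend on the graph.*

*Proof.* Extend the labels to be constant on cells. By (5.1) they form an approximate orbit with $\delta=\sqrt h$. Apply Theorem 3.1. □

**Pixel graphs.** On the periodic $n\times n$ grid with edge weights $n^2$, the eigenvectors are sampled exponentials. Their eigenvalues are

$$4n^2\sum_{i=1}^2\sin^2(\xi_i/2n)=|\xi|^2+O(|\xi|^4/n^2),$$

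and are at least $4|\xi|^2/\pi^2$. Distinct values of $|\xi|^2$ differ by at least $4\pi^2$. So for $n\ge C\Lambda^2$, the first $m$ modes are exactly those with $|\xi|\le\Lambda$. The left side of (5.1) is then $O(m(\Lambda/n+h\Lambda^4/n^2))$. Hence Proposition 5.1 applies whenever $N=n^2\ge Cm^3h^{-3}$.

**Random geometric graphs.** Embed $\Omega$ isometrically in $\mathbb R^4$ and sample the nodes independently and uniformly. Build the weights from a kernel that is nonincreasing and Lipschitz on $[0,1]$ and zero beyond. Use a bandwidth $\varepsilon\to0$ with $N\varepsilon^6/\log N\to\infty$, and scale the unnormalized Laplacian so that its limit is $-\Delta$. The following facts hold with probability tending to one.

- Each fixed $\lambda_l$ is within $o(1)$ of the corresponding eigenvalue of $-\Delta$ [6].
- The eigenvector $\phi_l$ is uniformly within $o(1)$ of a normalized eigenfunction for that eigenvalue [7, Theorem 2.6].
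- There are cells of area $1/N$ lying within distance $o(1)$ of their nodes [11].

Since $m$ counts whole eigenspaces, the kernels converge uniformly. Thus for fixed small $h$ and large $\tau$, the conclusion of Proposition 5.1 holds with probability tending to one as $N\to\infty$.

## 6. Discussion.

In flat two-dimensional geometry, the number of eigenvectors needed to follow a smooth curvature flow is set by the timestep and the tolerance, and does not grow with the size of the graph. For small $h$, each additional digit of accuracy costs about a fixed number of modes per diffusion cell. A bounded number per cell cannot give convergence for all planar flows, because the jump at the cutoff couples distant parallel arcs. A smooth taper removes the obstruction and needs no further eigenvectors.

Several problems remain. Our theorems concern the MBO scheme, and the corresponding threshold for the semi-implicit Allen-Cahn scheme of [15] is not proved here. Necessity is shown in the plane, where radial symmetry is available, and not on a fixed torus. Curved surfaces, nonuniform densities and dimension three are also not covered. Finally, it would be interesting to identify the limiting motion at fixed $\tau$ for general curves, since Theorem 1.2 shows that it cannot be curvature flow.

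## 7. Appendix.

*Proof of Lemma 2.2.* Use a smooth dyadic partition of unity in $\rho$. The piece supported in $\rho\le2/\lambda$ is bounded by the first term in (2.3).

Every other piece is the real part of $\int e^{i\lambda\rho}U\,d\rho$, where $U$ is $\lambda v(\lambda\rho)G(\rho)$ times a cutoff supported in $[\ell/2,2\ell]$. The symbol bounds give

$$[U]_{1/2}\lesssim(\lambda/\ell)^{1/2}|G|_\ell,\qquad[U']_{1/2}\lesssim(\lambda/\ell)^{1/2}\|G\|_\ell .$$

Shifting by half a period,

$$\Big|\int e^{i\lambda\rho}U\,d\rho\Big|=\frac12\Big|\int e^{i\lambda\rho}\big(U(\rho)-U(\rho+\pi/\lambda)\big)d\rho\Big|\lesssim\ell\lambda^{-1/2}[U]_{1/2}.$$

This gives the first bound in the minimum. Integrating by parts once before shifting gives the second.

For the last assertion, write $G=G(0)\zeta_r+G_1$, where $\zeta_r$ is a smooth cutoff at scale $r$ with $\zeta_r(0)=1$. We have $\|\zeta_r\|_\ell\lesssim\ell^{-3/2}$. Also $|G_1|_\ell\lesssim r^{-1/2}$, and $|G_1|_\ell=0$ for $\ell>4r$. Both resulting sums in (2.3) are bounded. □
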